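\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbV}{\mathbb{V}}

\title{A Short Proof of the Error Bound for Incorrect Equivariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An equivariant model cannot fit a target that violates its symmetry, however
expressive the model is otherwise. Wang et al.\ (2023) bound the resulting error
from below. Their most general regression theorem allows a non-compact group, a
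non-invariant data density, and a non-orthogonal output representation, and is
proved by a matrix calculus argument. In this work, we prove that theorem in full
by expanding a single square. The argument is the classical one for least squares,
applied to one orbit at a time. It needs no differentiation and no matrix-valued
density, and it gives the exact gap between the error and the bound. We also show
that, under a square-integrability condition, an equivariant function attains the
bound.
\end{abstract}

\section{Introduction}

Equivariant networks~\cite{gconv} tie together their outputs at inputs related by a
symmetry group $G$. This is useful when the target obeys the same rule, and costly
when it does not. For example, a policy that is equivariant to a horizontal flip
cannot push an object to the left in both a scene and its mirror image. Wang et
al.~\cite{general} call this \textit{incorrect equivariance} and prove lower bounds
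on the error it causes in classification, invariant regression, and equivariant
regression. The first two bounds take a few lines. The third, their Theorem~4.9,
generalizes the second and is their main technical result. Its proof transports the
targets along each orbit to a common point and optimizes a matrix-weighted quadratic
form there. How much of that calculation is needed?

This paper makes three contributions. First, we give a short proof of the
equivariant regression bound under its original hypotheses
(Theorem~\ref{thm:equi}). We leave the targets where they are. On the orbit of $x$,
an equivariant model is a linear model $g\mapsto\rho_Y(g)c$ with coefficient
$c=h(x)$, and the weighted mean in the bound is its least squares coefficient. When
the loss is expanded around that mean, the cross term vanishes by definition.

Second, we remove the degenerate case. The original proof allows a certain matrix
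$Q_{Gx}$ to be singular, and its second half deals with the resulting ambiguity in
the minimizer. We observe that $Q_{Gx}$ is singular only on orbits that carry no
data.

Third, the proof yields an identity, with an explicit nonnegative remainder. We use
it to show that the bound is attained, including for actions with nontrivial
stabilizers (Proposition~\ref{prop:tight}). For completeness we also prove the two
invariant bounds.

\section{Related Work}

\textbf{Symmetry Mismatch.} Correct, incorrect, and extrinsic equivariance were
introduced in~\cite{surprising}, together with a classification bound for invariant
densities. The lower bounds proved below, the quantities in them, and the reduction
to individual orbits are all from~\cite{general}. Later work builds on these bounds
to study calibration~\cite{calibration} and dynamics models~\cite{smoothness}.
Petrache and Trivedi~\cite{petrache} give different approximation bounds under
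partial and approximate equivariance. The only earlier proof of the full equivariant
regression bound that we know is~\cite[Appendix~D]{general}.

\textbf{Symmetrization as Projection.} The closest argument to ours is that of
Elesedy and Zaidi~\cite{elesedy}. They show that group averaging is the orthogonal
projection onto equivariant functions when the group is compact, the data
distribution is invariant, and the output representation preserves the inner
product. Hoyos et al.~\cite[Theorem~5]{hoyos} refine the associated Pythagorean
decomposition for finite groups and invariant distributions. Zhou et
al.~\cite[Section~4.3]{zhou} define the projection abstractly for non-compact groups
and general distributions, assuming that the equivariant functions form a closed
subspace of $L^2$. Our identity is also Pythagorean, but it is checked directly and
uses none of these assumptions.

\textbf{Least Squares.} Proving optimality from the orthogonality of the residual is
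the textbook treatment of linear regression~\cite[Chapter~3]{seber}. Minimizing risk
separately on each orbit is likewise standard in equivariant
estimation~\cite[Chapter~3]{lehmann}. Neither idea is ours. Our observation is that
they suffice for the theorem of~\cite{general} in its full generality.

\section{Preliminaries}

\paragraph{Problem Statement.}
Let $f\colon X\to Y$ be the target and $p$ a probability density on $X$. The
classification and regression errors of a model $h\colon X\to Y$ are
\[
\err_{\mathrm{cls}}(h)=\int_X p(z)\,\mathbf{1}(f(z)\neq h(z))\,dz,
\qquad
\err_{\mathrm{reg}}(h)=\int_X p(z)\,\|f(z)-h(z)\|^2\,dz .
\]
In the first case $Y$ is finite. In the second, $Y=\bbR^n$ with the Euclidean norm,
and the error may be infinite.

\paragraph{Equivariant Function.}
A group $G$ with left Haar measure $dg$ acts on $X$, and acts on $\bbR^n$ by a
representation $\rho_Y\colon G\to GL(n)$. We abbreviate $\rho_Y(g)$ to $g$ and its
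transpose to $g^T$. A model is \textit{equivariant} if $h(gx)=gh(x)$ for all $g$ and
$x$, and \textit{invariant} if $h(gx)=h(x)$. No symmetry is required of $f$ or $p$.

\paragraph{Integration over Orbits.}
The bounds are stated in terms of a fundamental domain $F\subseteq X$, which indexes
the orbits $Gx$, and a factor $\alpha(x,g)\geq0$. All we use about them in the lower
bounds is that, for $\varphi\geq0$,
\begin{equation}
\label{eqn:setting}
\int_X\varphi(z)\,dz=\int_F\int_{Gx}\varphi(z)\,dz\,dx,
\qquad
\int_{Gx}\varphi(z)\,dz=\int_G\varphi(gx)\,\alpha(x,g)\,dg .
\end{equation}
The first formula is a standing hypothesis on $F$ in~\cite[Appendix~A]{general}, and
we adopt it too. The second is the change of variables that defines $\alpha$ (see
Appendix~\ref{app:alpha}); it is needed only in Section~\ref{sec:equi}. All
functions, including orbit integrals as functions of $x$, are taken to be
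measurable. We write $p(Gx)=\int_{Gx}p(z)\,dz$, which is finite for almost every
$x\in F$ by~\eqref{eqn:setting}.

\section{Approximation Error Lower Bounds}

We begin with the two invariant bounds. The proof of the main result in
Section~\ref{sec:equi} does not depend on them.

\subsection{Lower Bound for Classification}

Let $D_{Gx}(y)=\int_{Gx}p(z)\mathbf{1}(f(z)\neq y)\,dz$ be the cost of giving the
label $y$ to the whole orbit. Its minimum $k(Gx)=\min_{y\in Y}D_{Gx}(y)$ is called
the \textit{total dissent}.

\begin{theorem}[{\cite[Theorem~4.3]{general}}]
\label{thm:cls}
The minimum of $\err_{\mathrm{cls}}(h)$ over invariant $h$ is $\int_F k(Gx)\,dx$.
\end{theorem}

\begin{proof}
For invariant $h$, \eqref{eqn:setting} gives
$\err_{\mathrm{cls}}(h)=\int_F D_{Gx}(h(x))\,dx\geq\int_F k(Gx)\,dx$. Order $Y$ and
let $h(x)$ be the first label minimizing $D_{Gx}$. This $h$ is invariant and gives
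equality.
\end{proof}

This is the argument of~\cite{general}, and we claim no simplification of it.

\subsection{Lower Bound for Invariant Regression}

Let $\bbE_{Gx}[f]$ be the mean of $f$ under the density $p/p(Gx)$ on $Gx$, assumed
to exist, and let $\bbV_{Gx}[f]$ be the mean of $\|f-\bbE_{Gx}[f]\|^2$. Set both to
zero when $p(Gx)=0$.

\begin{theorem}[{\cite[Theorem~4.8]{general}}]
\label{thm:inv}
Every invariant $h$ satisfies
$\err_{\mathrm{reg}}(h)\geq\int_F p(Gx)\bbV_{Gx}[f]\,dx$.
\end{theorem}

\begin{proof}
On $Gx$, the function $f-\bbE_{Gx}[f]$ has mean zero and $h$ is constant. Hence
\[
\int_{Gx}p\,\|f-h\|^2\,dz=p(Gx)\big(\bbV_{Gx}[f]+\|\bbE_{Gx}[f]-h(x)\|^2\big).
\]
Drop the last term and integrate over $F$.
\end{proof}

\subsection{Lower Bound for Equivariant Regression}
\label{sec:equi}

Write $d\mu_x(g)=p(gx)\alpha(x,g)\,dg$, and define
\begin{equation}
\label{eqn:defs}
Q_{Gx}=\int_G g^Tg\,d\mu_x,
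\qquad
m_x=Q_{Gx}^{-1}\int_G g^Tf(gx)\,d\mu_x .
\end{equation}
In~\cite{general}, the vector $m_x$ is written
$\mathbf{E}_G[f,x]=\int_G q(gx)g^{-1}f(gx)\,dg$ with
$q(gx)=Q_{Gx}^{-1}p(gx)\,g^Tg\,\alpha(x,g)$. Canceling $gg^{-1}$
gives~\eqref{eqn:defs}. For the bound to be defined, the two integrals
in~\eqref{eqn:defs} must converge absolutely for almost every $x\in F$. We assume no
further integrability.

If $\mu_x\neq0$, the inverse in~\eqref{eqn:defs} exists: each $g$ is invertible, so
\begin{equation}
\label{eqn:positive}
v^TQ_{Gx}v=\int_G\|gv\|^2\,d\mu_x>0\qquad\text{for }v\neq0 .
\end{equation}
If $\mu_x=0$, the orbit contributes nothing to the error or to the bound, whatever
value $m_x$ is given, and we set $m_x=0$.

\begin{theorem}
\label{thm:equi}
Every equivariant $h$ satisfies
\begin{equation}
\label{eqn:main}
\err_{\mathrm{reg}}(h)=\int_F\int_G\|f(gx)-gm_x\|^2\,d\mu_x\,dx
+\int_F(m_x-h(x))^TQ_{Gx}(m_x-h(x))\,dx .
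\end{equation}
In particular, the bound of \cite[Theorem~4.9]{general} holds:
\[
\err_{\mathrm{reg}}(h)\geq
\int_F\int_G p(gx)\,\|f(gx)-g\mathbf{E}_G[f,x]\|^2\,\alpha(x,g)\,dg\,dx .
\]
\end{theorem}

\begin{proof}
Fix $x$ and let $r(g)=f(gx)-gm_x$. The definition~\eqref{eqn:defs} of $m_x$ says
that $\int_G g^Tr\,d\mu_x=0$. For $c\in\bbR^n$ and $v=m_x-c$, we have
$f(gx)-gc=r+gv$, so
\begin{equation}
\label{eqn:square}
\int_G\|f(gx)-gc\|^2\,d\mu_x
=\int_G\|r\|^2\,d\mu_x
+2v^T\underbrace{\int_G g^Tr\,d\mu_x}_{=\,0}
+\underbrace{v^TQ_{Gx}v}_{\geq\,0}.
\end{equation}
Take $c=h(x)$, so that $gc=h(gx)$, and integrate over $F$
using~\eqref{eqn:setting}.
\end{proof}

The last two terms of~\eqref{eqn:square} are absolutely convergent integrals, so the
identity holds even when $\int_G\|r\|^2\,d\mu_x=\infty$.

\paragraph{Comparison with the Original Proof.}
After reducing to one orbit, the proof in~\cite[Appendix~D]{general} takes four
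steps. It factors $g$ out of the residual, rewriting the loss as a quadratic form in
$g^{-1}f(gx)-c$ with matrix weight $Q_{Gx}q(gx)$. It differentiates under the
integral to find a critical point $c^*$, which it determines only through
$Q_{Gx}c^*=Q_{Gx}\mathbf{E}_G[f,x]$. It splits the loss at $c^*$ into four terms in
order to exchange $c^*$ for $\mathbf{E}_G[f,x]$. Finally, it recombines the terms
and undoes the factorization. Equation~\eqref{eqn:square} replaces all four steps,
as well as the implicit convexity argument that the critical point is a minimum. It
also avoids the assertion, used in the third step, that $q(gx)$ is symmetric. That
assertion can fail (Example~\ref{exp:c3}), although the theorem is unaffected.

\begin{corollary}[{\cite[Corollary~4.10]{general}}]
\label{cor:ortho}
Suppose $\rho_Y$ is orthogonal. Let $\bbV_G[f_x]$ be the variance of
$f_x(g)=g^{-1}f(gx)$ under the probability measure $\mu_x/p(Gx)$, or zero if
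$p(Gx)=0$. Every equivariant $h$ satisfies
$\err_{\mathrm{reg}}(h)\geq\int_F p(Gx)\bbV_G[f_x]\,dx$.
\end{corollary}

\begin{proof}
Since $g^T=g^{-1}$, we have $Q_{Gx}=p(Gx)\id$, the vector $m_x$ is the mean of
$f_x$, and $\|f(gx)-gm_x\|=\|f_x(g)-m_x\|$. Apply Theorem~\ref{thm:equi}.
\end{proof}

The remainder in~\eqref{eqn:main} also identifies the best model.

\begin{proposition}
\label{prop:tight}
Suppose that for every $x\in X$ the factor $\alpha(x,\cdot)$ is as in
Appendix~\ref{app:alpha}, and that $Q_{Gx}$ and $\int_{Gx}p\,\|f\|^2\,dz$ are
finite. Then $h^*(x)=m_x$ is equivariant on $X$ and attains the bound of
Theorem~\ref{thm:equi}.
\end{proposition}

The proof is in Appendix~\ref{app:tight}. None of the bounds above relies on it.

\begin{example}[A regression task with a non-orthogonal representation]
\label{exp:c3}
Let $G=C_3=\{e,t,t^2\}$ act on the three points $X=\{x,tx,t^2x\}$, with counting
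measures, uniform $p$, and $F=\{x\}$. Take
\[
\rho_Y(t)=\begin{pmatrix}0&-1\\1&-1\end{pmatrix},
\qquad f(x)=(6,0)^T,\qquad f(tx)=f(t^2x)=0 .
\]
Then $Q_{Gx}=\frac13\left(\begin{smallmatrix}4&-2\\-2&4\end{smallmatrix}\right)$ and
$m_x=(2,1)^T$. The residuals are $(4,-1)^T$, $(1,-1)^T$, and $(1,2)^T$, so the bound
is $(17+2+5)/3=8$. The ordinary group average of $g^{-1}f(gx)$ is $(2,0)^T$. It
differs from $m_x$ by $v=(0,1)^T$, so by~\eqref{eqn:main} its error is $8+\frac43$.
Thus group averaging need not be optimal outside the setting of~\cite{elesedy}, even
for a finite group and an invariant density. Here
$q(tx)=\frac16\left(\begin{smallmatrix}1&0\\-1&3\end{smallmatrix}\right)$, which is
not symmetric.
\end{example}

\section{Discussion}

The equivariant regression bound of~\cite{general} is the residual sum of squares of
one linear regression per orbit. Recognizing this reduces its proof to
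Equation~\eqref{eqn:square}, and splits the error of any equivariant model into a
part forced by the symmetry and a part due to the choice of model. The argument is
specific to squared loss and linear output actions. As in~\cite{general}, it takes
the iterated integral in~\eqref{eqn:setting} as part of the setting, and evaluating
the bound requires knowing $p$ and $f$. The optimal function $h^*$ need not be
continuous, and how closely a given architecture can approach it is a separate
question.

\appendix

\section{Lifting Orbit Integrals to the Group}
\label{app:alpha}

We recall the definition of $\alpha$ from~\cite{general}. It requires the stabilizer
$G_x=\{s:sx=x\}$ to have finite Haar volume, that is, to be compact. Let $\lambda_x$
be the image of $dg/\vol(G_x)$ under $g\mapsto gx$; this is the quotient measure on
$G/G_x\cong Gx$. The Jacobian $J_x$ of this identification is the density of the
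orbit measure with respect to $\lambda_x$, so $dz=J_x\,d\lambda_x$. Set
$\alpha(x,g)=J_x(gx)/\vol(G_x)$. By the definition of an image measure,
\[
\int_G\varphi(gx)\,\alpha(x,g)\,dg=\int_{Gx}\varphi\,J_x\,d\lambda_x
=\int_{Gx}\varphi(z)\,dz .
\]
For a finite group with counting measures, $\alpha(x,g)=1/|G_x|$.

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

\begin{proof}
By~\eqref{eqn:main}, it suffices to show that $m_{gx}=gm_x$. Both sides vanish if
$p(Gx)=0$, so assume $p(Gx)>0$. Let $L_x(c)$ denote the left side
of~\eqref{eqn:square}. The hypotheses and the Cauchy--Schwarz inequality show that
$m_x$ is defined and $L_x$ is finite. By~\eqref{eqn:positive}
and~\eqref{eqn:square}, $m_x$ is the unique minimizer of $L_x$.

Let $s\in G_x$. The substitution $g\mapsto gs$ preserves $gx$, and hence $f(gx)$,
$p(gx)$, and $\alpha(x,g)$. It also preserves $dg$, because the modular function is
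trivial on a compact subgroup. Therefore $L_x(sc)=L_x(c)$, and uniqueness gives
$sm_x=m_x$. It follows that $u_x(gx)=gm_x$ is a well-defined equivariant function on
$Gx$.

Any equivariant $u$ on $Gx$ has $\int_{Gx}p\,\|f-u\|^2\,dz=L_x(u(x))$, so $u_x$ is
the unique equivariant minimizer of this integral. The integral depends only on the
orbit, so $u_{gx}=u_x$. Evaluating at $gx$ gives $m_{gx}=gm_x$.
\end{proof}

\end{document}
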